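# SGD with fading memory: how long must gradients be remembered?

Claude

*Autonomous unpublished manuscript*

## Abstract

Known accelerations of mini-batch SGD on quadratic problems with power-law spectrum use auxiliary vectors that remember each gradient for a growing number of steps. We ask how long this memory has to last. We allow any number of auxiliary vectors and any schedule of coefficients, provided that the vectors forget on a time scale $\tau$ and the algorithm is polynomially stable. For eigenvalue exponent $\nu$, target exponent $\zeta<2-1/\nu$ and batch size $|B|$, we prove that the best mean loss after $T$ steps is $(\alpha_*T)^{-\zeta}$ up to arbitrarily small powers of $T$, where
$$\alpha_*=\min\{(|B|\tau)^{\nu}/\tau,\ (|B|\tau)^{\nu/2},\ T\}.$$
In particular, at a fixed batch size and a fixed forgetting rate, no schedule improves the exponent of plain SGD. For $\nu>2$, doubling this exponent takes a memory lifetime of $T^{2/\nu}$. One auxiliary vector attains the optimum.

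## 1 Introduction

Momentum methods improve on gradient descent (GD) by reusing old gradients. Their memory has a *size*, the number of stored vectors, and a *lifetime*, the number of steps after which a gradient stops moving the parameters. In practice the size is usually one or two, and the lifetime is tuned through the momentum parameter. This paper determines how much acceleration a given lifetime allows.

We consider infinite-dimensional least squares in which the Hessian eigenvalues $\lambda_k$ and the coefficients $c_k$ of the solution satisfy
$$\lambda_k=\Lambda k^{-\nu}(1+o(1)),\qquad \sum_{k:\lambda_k<\lambda}\lambda_kc_k^2=Q\lambda^{\zeta}(1+o(1)),\tag{1}$$
as $k\to\infty$ and $\lambda\to0$, with $\nu>1$ and $\zeta>0$. In the *signal-dominated* phase $\zeta<2-1/\nu$, plain SGD has mean loss of order $t^{-\zeta}$.

Yarotsky & Velikanov (2024) introduced SGD with $M$ auxiliary vectors. They proved that every stationary stable algorithm of this kind has the same exponent $\zeta$. They then proposed the non-stationary algorithm AM1, which forgets at the rate $t^{-\bar\delta}$. They argued heuristically that it has loss $O(t^{-\zeta(1+\bar\alpha)})$ as long as
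$$\bar\alpha\le\bar\delta\,(1-1/\nu).\tag{2}$$
Later accelerations use a memory that lasts for a time comparable to the whole run (Ferbach et al., 2025; Yarotsky, 2025).

AM1 gives up two properties at once: its coefficients change with time, and its lifetime is unbounded. It is not obvious that the second change is needed, since noiseless GD can be fully accelerated by learning rates alone. Nor is it clear whether (2) describes one ansatz or reflects a general restriction. Related work is discussed in Sec. A.

**Our contributions.**

1. **The optimal trade-off.** We find the best loss exponent as a function of lifetime and batch size (Theorem 1). At a fixed batch size, the sharp form of (2) is
$$\bar\alpha\le\min\{\bar\delta(\nu-1),\ \bar\delta\nu/2,\ 1\}.$$
2. **A lower bound for all schedules and memory sizes.** The main step is to show that no stable algorithm exceeds this bound, even with long or negative steps and shifted gradient arguments. The proof turns sampling noise into zero-free regions for the noiseless dynamics, and iterates this over spectral scales.
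3. **A matching memory-1 algorithm.** We attain the bound with a schedule read off the digits of the update counter (Theorem 2). For $\nu>2$ and $0<\bar\delta<1$, it outperforms every strictly stable stationary algorithm with the same lifetime and unshifted gradients, whatever its memory size (Proposition 1).

## 2 The setting

We use the model of Yarotsky & Velikanov (2024). Inputs $\mathbf x\sim\rho$ lie in a Hilbert space, and their labels are $\langle\mathbf x,\mathbf w_*\rangle$. The loss is
$$L(\mathbf w)=\tfrac12\|\mathbf H^{1/2}(\mathbf w-\mathbf w_*)\|^2,\qquad \mathbf H=\mathbb E[\mathbf x\otimes\mathbf x].$$
Only $\mathbf H^{1/2}\mathbf w_*$ needs to have finite norm. We assume (1) and normalize $\lambda_k\le1$. At each step, $L_{B_t}$ is the empirical loss on a fresh batch of $|B|$ samples.

The sampling noise is described by $\Sigma_\rho(\mathbf C)=\mathbb E[\langle\mathbf x,\mathbf C\mathbf x\rangle\,\mathbf x\otimes\mathbf x]-\mathbf{HCH}$. We assume that, for some $\kappa_\pm>0$ and all $\mathbf C\ge0$,
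$$\kappa_-\operatorname{Tr}(\mathbf{HC})\,\mathbf H\le\Sigma_\rho(\mathbf C)\le\kappa_+\operatorname{Tr}(\mathbf{HC})\,\mathbf H.\tag{3}$$
Gaussian inputs satisfy (3) with $\kappa_-=1$ and $\kappa_+=2$.

Throughout, $c$ and $C$ denote positive constants that do not depend on the horizon $T$ and may change between occurrences. We write $f\asymp g$ for $cg\le f\le Cg$.

## 3 SGD with fading memory

**General form of the algorithm.** A memory-$M$ algorithm keeps a column $\mathbf u_t$ of $M$ auxiliary vectors. Starting from $\mathbf w_0=0$ and $\mathbf u_0=0$, it iterates
$$\begin{pmatrix}\mathbf w_{t+1}-\mathbf w_t\\ \mathbf u_{t+1}\end{pmatrix}=\begin{pmatrix}-\alpha_t&\mathbf b_t^\top\\ \mathbf c_t&D_t\end{pmatrix}\begin{pmatrix}\nabla L_{B_t}(\mathbf w_t+\mathbf a_t^\top\mathbf u_t)\\ \mathbf u_t\end{pmatrix},\qquad 0\le t<T.\tag{4}$$
We evaluate it by $L_T=\mathbb E L(\mathbf w_T)$ and put $\mathbf a_T=0$. Without noise, an eigencomponent with eigenvalue $\lambda$ evolves by the matrices
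$$S_{\lambda,t}=\begin{pmatrix}1&\mathbf b_t^\top\\0&D_t\end{pmatrix}+\lambda\begin{pmatrix}-\alpha_t\\ \mathbf c_t\end{pmatrix}(1,\mathbf a_t^\top).$$
A *method* is a family of such algorithms, one for each $T$. The size $M$ and the coefficients are deterministic, but they may depend arbitrarily on $T$ and on the problem.

**Stability and lifetime.** We call a method *stable* if, for some $C$ and all large $T$:

- **(S1)** all coefficients in (4) have norm at most $T^C$;
- **(S2)** $\|S_{\lambda,t}\cdots S_{\lambda,s}\|\le T^C$ for all $s\le t$ and $\lambda\in[0,1]$;
- **(S3)** $\mathbb EL(\mathbf w_t+\mathbf a_t^\top\mathbf u_t)\le T^C$ for all $t\le T$.

Steps and loss spikes of any polynomial size are therefore allowed. As in the stationary theory, stability is required on the whole spectral interval.

The method has *lifetime* $\tau\ge1$ if
$$\|D_t\cdots D_s\|\le T^Ce^{-(t-s)/\tau},\qquad s\le t.\tag{5}$$
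A fixed matrix $D$ that is strictly stable (has spectral radius below 1) gives a bounded lifetime. AM1 has lifetime of order $T^{\bar\delta}$. Every stable method has lifetime $T$, by (S2) at $\lambda=0$.

**Gradient weights.** Put
$$\mathbf y_t=\mathbf H^{1/2}(\mathbf w_t+\mathbf a_t^\top\mathbf u_t-\mathbf w_*),\qquad \ell_t=\mathbb E\|\mathbf y_t\|^2,$$
so that $\ell_T=2L_T$. Define the noise $\boldsymbol\xi_t$ coordinatewise in the eigenbasis by $\mathbf H^{1/2}\nabla L_{B_t}=\mathbf H(\mathbf y_t+\boldsymbol\xi_t)$. Let $\mathcal F_t$ be generated by the batches before step $t$. By (3),
$$\mathbb E[\xi_{t,k}\mid\mathcal F_t]=0,\qquad \mathbb E\xi_{t,k}^2\asymp\ell_t/|B|.\tag{6}$$
Eliminating the auxiliary vectors gives
$$\mathbf y_t=\mathbf y_0-\mathbf H\sum_{s<t}h_{ts}(\mathbf y_s+\boldsymbol\xi_s),\tag{7}$$
where
$$h_{ts}=\alpha_s-\sum_{s<r<t}\mathbf b_r^\top D_{r-1}\cdots D_{s+1}\mathbf c_s-\mathbf a_t^\top D_{t-1}\cdots D_{s+1}\mathbf c_s.$$
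Let $\eta_s=h_{Ts}$ be the final weight of gradient $s$. By (S1) and (5),
$$|h_{ts}|\le T^C,\qquad |h_{ts}-\eta_s|\le T^Ce^{-(t-s)/\tau}.\tag{8}$$
Thus the weight of each gradient settles after about $\tau$ steps. Our lower bound uses the lifetime only through (8).

## 4 Lifetime and optimal acceleration

**Theorem 1** (B, C). *Let $\tau=T^{\bar\delta}$ and $|B|\asymp T^{\bar b}$, with $0\le\bar\delta\le1$ and $\bar b\ge0$. Define*
$$\bar\alpha_*=\min\Big\{\nu(\bar b+\bar\delta)-\bar\delta,\ \ \frac{\nu(\bar b+\bar\delta)}2,\ \ 1\Big\}.$$

1. **[Lower bound]** *For every $\zeta>0$, every stable method with lifetime $\tau$ satisfies*
$$L_T\ge T^{-\zeta(1+\bar\alpha_*)-o(1)}.$$
2. **[Attainability]** *If $\zeta<2-1/\nu$, then for every $\varepsilon>0$ there is a stable memory-1 method with lifetime $\tau$ such that*
$$L_T=O\big(T^{-\zeta(1+\bar\alpha_*)+\varepsilon}\big).$$

The formula can be read as follows. The memory spans $|B|\tau$ samples, which resolve about as many eigendirections. The longest useful step is then the inverse of the last resolved eigenvalue, $\gamma\approx(|B|\tau)^\nu$. It takes $\tau$ iterations to collect the gradient for this step, and $\sqrt\gamma$ iterations to undo its overshoot at the large eigenvalues. The average learning rate is therefore $\gamma/\max(\tau,\sqrt\gamma)$, until it reaches the noiseless limit $T$.

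**Fixed batch size.** For $\bar b=0$ there are three regimes.

| Regime | $\bar\alpha_*$ | Limiting factor |
|---|---|---|
| $\nu\le2$ | $\bar\delta(\nu-1)$ | collecting samples |
| $\nu\ge2$, $\bar\delta\le2/\nu$ | $\bar\delta\nu/2$ | undoing overshoot |
| $\nu\ge2$, $\bar\delta\ge2/\nu$ | $1$ | noiseless limit |

Since $\bar\alpha_*\to0$ as $\bar\delta\to0$, no stable method with lifetime $T^{o(1)}$ improves the exponent $\zeta$. The impossibility of acceleration proved by Yarotsky & Velikanov (2024) thus persists when stationarity is dropped. For example, it holds for any number of momentum buffers with fixed decay factors, even if each has its own learning rate schedule.

For every $\bar\delta>0$, the optimum is strictly above the AM1 value (2). For $\nu\le2$ it is larger by exactly the factor $\nu$.

**Comparison with stationary algorithms.** For $\nu>2$ and $0<\bar\delta<1$, the optimal average learning rate is polynomially larger than the lifetime. Constant coefficients cannot achieve this, even when tuned to the horizon.

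**Proposition 1** (D). *Consider a stable method with lifetime $\tau$ whose coefficients do not depend on $t$. Suppose that $\mathbf a=0$ and that $D$ and all $S_\lambda$, $0<\lambda\le1$, are strictly stable. Then $L_T\ge c\,(T\tau\log T)^{-\zeta}$, for any memory size and batch size.*

For instance, take $\nu=4$, $\bar\delta=1/2$ and a fixed batch size. The AM1 prediction is $\bar\alpha=3/8$, and Proposition 1 limits stationary algorithms to $1/2$. The optimum is $\bar\alpha_*=1$.

**Idea of the lower bound.** A fading memory can be refreshed, because old gradients affect the points where new ones are evaluated. Hence the dynamics does not factor into independent scalar steps.

We divide time into blocks of length about $\tau$ and follow the energy of a spectral band with many more than $|B|\tau$ eigenvalues. There are two kinds of blocks. In a *bad* block, noise increases the band's energy by a constant factor. In a *good* block, the noiseless dynamics preserves a cone for all complex $\lambda$ in a disc much larger than the band.

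Over consecutive good blocks, the residual polynomial has no zeros in this disc. The Borel–Carathéodory inequality then limits how fast the band can lose energy. This makes bad blocks rare, which lets us repeat the argument on a smaller disc and a longer time interval.

## 5 An optimal memory-1 algorithm

We use the auxiliary vector as an accumulator. An *update* with step $\gamma$ and length $m$ averages $m$ mini-batch gradients at one point and then makes a gradient step of size $\gamma$. In the form (4), we take $a=0$ and
$$(\alpha,b,c,D)=\begin{cases}(0,0,1,1)&\text{in the first }m-1\text{ iterations},\\(\gamma/m,-\gamma/m,0,0)&\text{in the last iteration}.\end{cases}$$

**The schedule.** Fix exponents $1<\sigma<2$ and $\sigma/\nu<\beta<2\sigma-1$. Choose an integer base $n$ and a depth $K\ge0$, and put $R=n^\sigma$ and $N=n^K$. Let $x_1,\dots,x_{n-1}$ be the Chebyshev nodes of $[1/R,1]$, in any order.

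Write the update counter $j\ge1$ in base $n$, without leading zeros. Define:

- $v(j)$, the number of trailing zeros, capped at $K$;
- $\omega(j)$, the number of zeros among the last $K$ digits, with $\omega(0)=0$;
- $e(j)$, the last nonzero digit.

Update $j$ has step and length
$$\gamma_j=\begin{cases}R^{v(j)}/x_{e(j)},&v(j)<K,\\R^K,&v(j)=K,\end{cases}\qquad m_j=\Big\lceil\frac{A\,n^{\beta\omega(j)}}{|B|}\Big\rceil.\tag{9}$$
Trailing zeros mark a long step. The other zeros indicate recent long steps whose overshoot has not yet been undone. In both cases the update receives more samples.

**Theorem 2** (C). *Let $\zeta<2-1/\nu$ and $\Theta(x)=x\min(x,N)^{\sigma-1}$. For every sufficiently large $n$ there are constants $A$ and $C$, independent of $K$ and $|B|$, such that the mean loss after $j$ updates (9) is at most*
$$C\,R^{2\omega(j)}\,\Theta(j+1)^{-\zeta}.$$

The factor $R^{2\omega(j)}$ bounds the loss spikes. It equals 1 when $j+1$ is a multiple of $N$. Part 2 of Theorem 1 follows by stopping at such a $j$, with $\sigma$ close to 2 and $\beta$ close to $2/\nu$.

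## 6 Discussion

We have determined the best loss exponent of SGD with a memory of given lifetime. Once schedules are unrestricted, additional auxiliary vectors do not change this exponent. The lifetime does: at a fixed batch size, it is both necessary and sufficient for acceleration that the lifetime grow polynomially.

Our results concern exponents, deterministic coefficients and the loss at a prescribed horizon. The optimal algorithm passes through large spikes, and we do not know the optimum if the loss must be small at every step. We also leave open whether the lower bound is sharp for $\zeta\ge2-1/\nu$, and whether it extends to coefficients chosen from the observed data.

## A Related work

**Acceleration under power laws.** The noiseless optimum $T^{-2\zeta}$ for predetermined schedules is classical (Nemirovskiy & Polyak, 1984; Brakhage, 1987). Section B.6 only adapts that lower bound to our assumptions. The two phases of plain SGD were identified by Berthier et al. (2020), Varre et al. (2021) and Velikanov et al. (2023).

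Ferbach et al. (2025) analyze an ODE model of a method close to AM1, with forgetting rate of order $1/t$. Yarotsky (2025) uses stationary algorithms with infinite memory to multiply the exponent by any factor below $\min\{2,\nu,2/(\zeta+1/\nu)\}$. That guarantee holds at all large times, whereas ours is for a given horizon. Both works concern the endpoint $\bar\delta=1$.

**Limitations of momentum.** Kidambi et al. (2018) and Velikanov et al. (2023) show limitations of stationary stochastic Heavy Ball. Morwani et al. (2026) and Wang et al. (2026) study batch-size trade-offs for particular momentum methods. Kuruzov et al. (2026) ask which forgetting rates allow deterministic subspace methods to accelerate on smooth strongly convex functions. We know of no earlier lower bound for SGD in terms of lifetime that covers arbitrary schedules and memory sizes.

**Long steps.** Chebyshev steps go back to Young (1953). Agarwal et al. (2021) study the stability of their fractal orderings. Selecting steps by the trailing zeros of the counter is the pattern of the silver schedule (Altschuler & Parrilo, 2023). Kelner et al. (2022) recursively interleave long and short steps, including for stochastic least squares. The steps in (9) build on these ideas. Long stochastic steps are also studied by Bai & Zhou (2026), and are paired with varying batches in arXiv:2612.50733. The additional ingredients we need are the batch rule and the spike bound based on $\omega(j)$.

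## B Proof of Theorem 1, part 1

We use two classical inequalities.

- **Bernstein–Walsh.** A polynomial $p$ of degree at most $m$ satisfies $|p(\lambda)|\le e^{2m\sqrt{|\lambda|}}\max_{[0,1]}|p|$ for all complex $\lambda$.
- **Borel–Carathéodory.** Let $f$ be holomorphic and zero-free on $|\lambda|\le r$, with $f(0)=1$ and $|f|\le e^F$. Then $|\log f(\lambda)|\le4F|\lambda|/r$ for $|\lambda|\le r/2$.

View $h=(h_{ts})_{0\le s,t\le T}$ as a strictly lower triangular matrix and put $G(\lambda)=(I+\lambda h)^{-1}$. By (7), the trajectory of coordinate $k$ is
$$y_{\cdot,k}=G(\lambda_k)\big(y_{0,k}\mathbf 1-\lambda_kh\,\xi_{\cdot,k}\big).\tag{10}$$
For $t>s$, the response of $y_t$ to $\xi_s$ is therefore $G_{ts}$. Computing the same response from (4) gives
$$G_{ts}(\lambda)=\lambda\,(1,\mathbf a_t^\top)\,S_{\lambda,t-1}\cdots S_{\lambda,s+1}\begin{pmatrix}-\alpha_s\\ \mathbf c_s\end{pmatrix}.$$
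By (S1) and (S2),
$$\|G(\lambda)\|\le T^C,\qquad 0\le\lambda\le1.\tag{11}$$

### B.1 Noise in a spectral band

For small $\mu>0$, the *band* $\mu$ is the set $\{k:\mu/2\le\lambda_k<\mu\}$. Put
$$\|\mathbf v\|_\mu^2=\mathbb E\sum_{k\in\text{band}}v_k^2,\qquad d=\mu^{-1/\nu}/|B|.$$
By (1) and (6), $\|\mathbf y_0\|_\mu^2\asymp\mu^\zeta$ and $\|\boldsymbol\xi_s\|_\mu^2\asymp d\,\ell_s$.

**Lemma 1.** *Let $\mathbf v$ be $\mathcal F_{t_1}$-measurable, let $g_s$ be real numbers, and put*
$$\mathbf v'=\mathbf v-\mathbf H\sum_{t_1\le s<t_2}g_s(\mathbf y_s+\boldsymbol\xi_s),\qquad E=d\mu^2\sum_{t_1\le s<t_2}g_s^2\ell_s.$$
*If $\mu$ and $\varrho=(t_2-t_1)/d$ are small enough, then*
$$(1-C\varrho)\|\mathbf v\|_\mu^2+cE\le\|\mathbf v'\|_\mu^2\le2\|\mathbf v\|_\mu^2+CE,$$
*with constants depending only on the problem.*

*Proof.* Assume $t_2>t_1$. Write $\mathbf v'=\mathbf v-\mathbf p-\mathbf q$, where $\mathbf p=\mathbf H\sum g_s\boldsymbol\xi_s$ and $\mathbf q=\mathbf H\sum g_s\mathbf y_s$. The terms of $\mathbf p$ are orthogonal to each other and to $\mathbf v$. Hence
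$$\|\mathbf v-\mathbf p\|_\mu^2=\|\mathbf v\|_\mu^2+\|\mathbf p\|_\mu^2,\qquad c_1E\le\|\mathbf p\|_\mu^2\le CE.$$
By Cauchy–Schwarz, $\|\mathbf q\|_\mu^2\le\varrho E$. This gives the upper bound. For the lower bound, use
$$\|\mathbf v'\|_\mu^2\ge(1-u)\|\mathbf v-\mathbf p\|_\mu^2-u^{-1}\|\mathbf q\|_\mu^2$$
with $u=4\varrho/c_1\le1/2$. ∎

Applying the lemma to (7), in the band with $d=T^2$, and recalling (S3), we get
$$T^{-C}\le\ell_t\le T^C,\qquad 0\le t\le T.\tag{12}$$

### B.2 Reduction to a finite window

Let $W=\lceil\tau\log^2T\rceil$. Replace $h_{ts}$ by $\eta_s$ whenever $t-s>W$, and define a new process by (7) with the same variables $\boldsymbol\xi_s$.

By (8), the change in $h$ is smaller than any power of $T$. By (11) and the Neumann series, so is the change in $G(\lambda)$, uniformly on $[0,1]$. Since $\mathbb E\|\mathbf H\boldsymbol\xi_s\|^2\le C\ell_s$, formula (10) shows that the same holds for the change in each $\mathbf y_t$ in mean square. By (12), each $\ell_t$ changes by a factor $1+o(1)$.

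The new process is adapted and satisfies (6)–(8) and (10)–(12), so Lemma 1 applies to it. We work with this process from now on.

To make all blocks complete, extend time beyond $T$ by setting $\eta_s=0$ for $s\ge T$ and $h_{ts}=\eta_s$ for $t\ge T$. Then $\mathbf y_t=\mathbf y_T$ for $t\ge T$, and (11) persists. For $0\le i\le i_*=\lceil T/W\rceil$, define
$$J_i=[iW,(i+1)W),\qquad \mathbf z_i=\mathbf y_0-\mathbf H\sum_{s<iW}\eta_s(\mathbf y_s+\boldsymbol\xi_s).$$
Then $\mathbf z_0=\mathbf y_0$, $\mathbf z_{i_*}=\mathbf y_T$, and
$$\begin{aligned}\mathbf z_{i+1}&=\mathbf z_i-\mathbf H\sum_{s\in J_i}\eta_s(\mathbf y_s+\boldsymbol\xi_s),\\ \mathbf y_t&=\mathbf z_i-\mathbf H\sum_{iW\le s<t}h_{ts}(\mathbf y_s+\boldsymbol\xi_s),\qquad t\in J_{i+1}.\end{aligned}\tag{13}$$

We also need the scalar noiseless version of (13), with $\boldsymbol\xi=0$ and a complex number $\lambda$ in place of $\mathbf H$. We write its state as
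$$X_i=(z_i,Y_i),\qquad Y_i=\big(y_s/\sqrt{W\ell_s}\big)_{s\in J_i}\in\mathbb C^W.$$
The weights $\ell_s$ are still those of the stochastic process, and $|Y|$ denotes the Euclidean norm. This recursion has the form $X_{i+1}=\mathcal M_i(\lambda)X_i$ with polynomial matrices $\mathcal M_i$.

### B.3 Good and bad blocks

Fix a small $\varepsilon>0$. Call a band *admissible* if $\mu\ge T^{-C}$ and
$$\theta:=\sqrt{W/d}\le T^{-2\varepsilon}.$$
For such a band, put
$$Z_i=\|\mathbf z_i\|_\mu^2+T^{-C_0},\qquad \chi_i=\frac{d\mu^2}{Z_i}\sum_{s\in J_i}\eta_s^2\ell_s.$$
Here $C_0$ is so large that $T^{-C_0}\le\min_t\ell_t$ and $T^{-C_0}=o(\mu^\zeta)$. We have $T^{-C}\le Z_i\le T^C$.

Applying Lemma 1 to the two lines of (13) gives
$$(1-C\theta^2+c\chi_i)Z_i\le Z_{i+1}\le(2+C\chi_i)Z_i,\tag{14}$$
$$Z_i+d\mu^2\sum_{iW\le s<t}h_{ts}^2\ell_s\le C\ell_t,\qquad t\in J_{i+1}.\tag{15}$$
Call block $i$ *good* for this band if $\chi_i\le1$, and *bad* otherwise.

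**Lemma 2.** *There are constants $c_0>0$ and $C_1\ge1$, depending only on the problem, with the following properties. For an admissible band, put*
$$r(\mu)=c_0\mu/\theta,\qquad \mathcal K_i=\{(z,Y):|Y|\le C_1|z|/\sqrt{Z_i}\}.$$
*If $|\lambda|\le r(\mu)$, then $\|\mathcal M_i(\lambda)\|\le T^C$ for every block. For a good block, $\mathcal M_i(\lambda)$ also maps $\mathcal K_i\setminus\{0\}$ into $\mathcal K_{i+1}\setminus\{0\}$.*

*Proof.* Apply Cauchy–Schwarz to the scalar recursion. Its first line gives
$$|z_{i+1}-z_i|\le|\lambda|\Big(W\sum_{s\in J_i}\eta_s^2\ell_s\Big)^{1/2}|Y_i|\le c_0\sqrt{\chi_iZ_i}\,|Y_i|.\tag{16}$$
Its second line and (15) give, for $t\in J_{i+1}$,
$$|y_t|\le C\sqrt{\ell_t}\,\Big(|z_i|/\sqrt{Z_i}+c_0|Y_i|+c_0|Y_{i+1}|\Big).$$
Divide by $\sqrt{W\ell_t}$ and take the Euclidean norm over $t$. For small $c_0$ the last term can be absorbed, so
$$|Y_{i+1}|\le C\big(|z_i|/\sqrt{Z_i}+c_0|Y_i|\big).\tag{17}$$
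Since $\chi_i\le T^C$, inequalities (16) and (17) prove the first claim.

Now let the block be good, let $X_i\in\mathcal K_i$, and suppose that $c_0C_1\le1/2$. By (16), $|z_{i+1}|\ge|z_i|/2$. By (14), $Z_{i+1}\le CZ_i$. Hence (17) yields $|Y_{i+1}|\le C_2|z_{i+1}|/\sqrt{Z_{i+1}}$, with $C_2$ independent of $C_1$ and $c_0$. Take $C_1=\max(C_2,1)$ and then choose $c_0$ small enough. ∎

### B.4 Passing to the next scale

For $r>0$ and an integer $m\ge1$, let $P(r,m)$ denote the following property:

> For $|\lambda|\le r$, every product of at most $m$ consecutive matrices $\mathcal M_i(\lambda)$ has norm at most $\exp(C\log^2T)$.

This property does not refer to any band. Put $q=\lceil T^\varepsilon\rceil$.

**Lemma 3.** *Let the band $\mu$ be admissible, let $r=r(\mu)$, and suppose that $P(r,m)$ holds.*

1. *If $n_{\rm bad}$ of the blocks $i,\dots,i'-1$ are bad, then*
$$\log\frac{Z_{i'}}{Z_i}\ge c\,n_{\rm bad}-C\theta\Big(1+\frac{i'-i}{m}\Big)\log^2T.$$
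2. *Property $P(r/q,\,qm)$ holds, possibly with a larger constant.*

*Proof.* Define a *run* to be a sequence of at most $m$ consecutive good blocks. Consider a run $i,\dots,i'-1$ and a fixed initial state $(1,Y)\in\mathcal K_i$.

The polynomial $\lambda\mapsto z_{i'}$ equals 1 at $\lambda=0$. On $|\lambda|\le r$ it has no zeros by Lemma 2. It is bounded there by $\exp(C\log^2T)$, by $P(r,m)$ and $|Y|\le T^C$. Borel–Carathéodory and homogeneity give, for every nonzero initial state in $\mathcal K_i$,
$$|\log(z_{i'}/z_i)|\le C\,\frac{|\lambda|}{r}\log^2T,\qquad |\lambda|\le r/2.\tag{18}$$

*Part 1.* For a run, write $z_{i'}=p(\lambda)z_i+\mathbf f(\lambda)^\top Y_i$. If $\lambda$ is an eigenvalue in the band, then $\lambda/r\le\theta/c_0$. So (18) gives $|z_{i'}/z_i-1|\le\Delta$ on $\mathcal K_i$, where $\Delta=C\theta\log^2T=o(1)$. Taking first $Y=0$ and then all $Y$ with $(1,Y)\in\mathcal K_i$, we obtain
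$$|p(\lambda)-1|\le\Delta,\qquad |\mathbf f(\lambda)|\le2\Delta\sqrt{Z_i}.$$

Condition (13) on $\mathcal F_{iW}$. The conditional means of coordinate $k$ obey the scalar recursion at $\lambda=\lambda_k$. They start from a state $(z_{i,k},\bar Y_k)$, and by Jensen's inequality
$$\mathbb E\sum_k|\bar Y_k|^2\le\sum_{s\in J_i}\frac{\ell_s}{W\ell_s}=1.$$
Therefore
$$\big\|\mathbb E[\mathbf z_{i'}\mid\mathcal F_{iW}]-\mathbf z_i\big\|_\mu\le3\Delta\sqrt{Z_i}.$$
Conditioning does not increase $\|\cdot\|_\mu$, and the function $x\mapsto\sqrt{x^2+T^{-C_0}}$ is increasing and 1-Lipschitz for $x\ge0$. Hence $\sqrt{Z_{i'}}\ge(1-3\Delta)\sqrt{Z_i}$ across a run.

A general interval splits into $n_{\rm bad}$ bad blocks and at most $n_{\rm bad}+1+(i'-i)/m$ runs. By (14), each bad block multiplies $Z$ by at least $1+c$. Since $\Delta=o(1)$, part 1 follows.

*Part 2.* Consider at most $qm$ consecutive blocks. We have $\theta q\log^2T=o(1)$ and $Z_{i'}/Z_i\le T^C$, so part 1 gives $n_{\rm bad}\le C\log T$.

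Let $|\lambda|\le r/q$, and take a maximal stretch of good blocks, made up of $l$ runs. A state starting in the cone stays in the cones. By (18), its norm grows over the stretch by at most
$$T^C\exp(Clq^{-1}\log^2T).$$
Every unit vector $(z,Y)$ equals $(z+x,Y)-(x,0)$, and both terms lie in the cone when $x$ is a sufficiently large power of $T$. The same bound therefore holds for the operator norm over the stretch.

Each bad block contributes a factor of at most $T^C$, by Lemma 2. The whole product has norm at most
$$T^{C(2n_{\rm bad}+1)}\exp\Big(C\,\frac{n_{\rm bad}+1+q}{q}\log^2T\Big)\le\exp(C\log^2T).\qquad∎$$

### B.5 The case $\nu(\bar b+\bar\delta)<2$

**The initial scale.** Let $\mu_0=(W|B|T^{4\varepsilon})^{-\nu}$, for which $\theta=T^{-2\varepsilon}$. Take $\varepsilon$ so small that $\mu_0>T^{-2}$ for large $T$. Put
$$r_0=r(\mu_0)\ge\mu_0,\qquad m_0=\lceil r_0^{-1/2}/W\rceil.$$
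We check $P(r_0,m_0)$. For $m_0=1$ it follows from Lemma 2.

If $m_0>1$, the entries of the relevant products are polynomials of degree at most $2m_0W\le4r_0^{-1/2}$. They are bounded by $T^C$ on $[0,1]$. Indeed, given $X_i$, the later values $y_t$ solve
$$y_t=z_i-\lambda\sum_{iW\le s<t}h_{ts}y_s.$$
The inverse matrix of this triangular system is a diagonal block of $G(\lambda)$, so (8), (11) and (12) apply. Bernstein–Walsh now gives $P(r_0,m_0)$.

**Iteration.** Define $\mu_j$ by $r(\mu_j)=r_0/q^j$, and put $m_j=q^jm_0$. Since $r(\mu)$ is proportional to $\mu^{1-1/(2\nu)}$, we have $q^{-2}\le\mu_{j+1}/\mu_j\le q^{-1}$. Moreover,
$$W\,m_j\,r(\mu_j)=Wm_0r_0\ge\max(W\mu_0,\sqrt{\mu_0})=:1/\Gamma.\tag{19}$$
Let $j$ be the first index with $\mu_j\le1/(\Gamma T^{1+\varepsilon})$. We have $j\ge1$, because $W<T^{1+\varepsilon}$ and $\mu_0>T^{-2}$. Consequently,
$$\mu_j\ge q^{-2}/(\Gamma T^{1+\varepsilon}).\tag{20}$$
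The index $j$ is bounded independently of $T$, and the bands $\mu_0,\dots,\mu_j$ are admissible. A bounded number of applications of part 2 of Lemma 3 gives $P(r(\mu_j),m_j)$.

**The last band keeps its energy.** For the band $\mu_j$, inequality (19) implies
$$\frac{\theta\,i_*}{m_j}=\frac{c_0\mu_j\,Wi_*}{Wm_j\,r(\mu_j)}\le c_0\mu_j\Gamma\,(T+W)\le CT^{-\varepsilon}\log^2T.$$
Part 1 of Lemma 3 gives $Z_{i_*}\ge Z_0/2$ for large $T$. Thus
$$\ell_T\ge Z_{i_*}-T^{-C_0}\ge c\,\mu_j^\zeta.$$
Finally, $\Gamma\le T^{\bar\alpha_*+4\nu\varepsilon+o(1)}$. By (20), $L_T\ge T^{-\zeta(1+\bar\alpha_*)-O(\varepsilon)}$. As $\varepsilon$ is arbitrary, this proves the claim.

### B.6 The case $\nu(\bar b+\bar\delta)\ge2$

Here $\bar\alpha_*=1$. The polynomial $p(\lambda)=(G(\lambda)\mathbf 1)_T$ has degree at most $T$ and satisfies $p(0)=1$. By (10),
$$\ell_T\ge\|\mathbb E\mathbf y_T\|^2=\sum_k\lambda_kc_k^2\,p(\lambda_k)^2.\tag{21}$$
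By (11) and Bernstein–Walsh, $|p|\le T^C$ on $|\lambda|\le T^{-2}$. Jensen's formula shows that $p$ has $l\le C/\varepsilon$ zeros $x_1,\dots,x_l$ in the disc $|\lambda|\le T^{-2-\varepsilon}$.

Write $p=f\prod_i(1-\lambda/x_i)$. Each linear factor has modulus at least 1 on $|\lambda|=T^{-2}$, so $|f|\le T^C$ inside that circle. By Borel–Carathéodory, $|f|\ge1/2$ on $|\lambda|\le T^{-2-2\varepsilon}$.

Consider the intervals $(x/8,x]$ with $x=8^{-j}T^{-2-2\varepsilon}$ and $0\le j\le l$. One of them contains none of the numbers $|x_i|$. For that $x$ we have $|p|\ge2^{-l-1}$ on $[x/4,x/2)$. Now (1) and (21) give $L_T\ge cT^{-(2+2\varepsilon)\zeta}$. ∎

## C Proofs of Theorem 2 and Theorem 1, part 2

In this section constants may depend on $n$, $\sigma$ and $\beta$, but not on $K$ or $|B|$. In C.1 and C.2 they do not depend on $A$ either.

Put $\xi_U=2-1/\nu$ and $\psi=2\sigma-\beta$, so that $1<\psi<\sigma\xi_U$. The normalized Chebyshev polynomial with nodes $x_e$ is bounded by $2e^{-2(n-1)/\sqrt R}$ on $[1/R,1]$. Since $\sigma<2$, all large $n$ satisfy
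$$\max_{x\in[1/R,1]}\prod_{e=1}^{n-1}|1-x/x_e|\le R^{-4},\qquad n^\psi+n\le R^{\xi_U}/2.\tag{22}$$
Note that $\gamma_j\le\min(R^{v(j)+1},R^K)$.

### C.1 Products of consecutive steps

For $0\le i\le j$, let
$$p_{ij}(\lambda)=\prod_{i<s\le j}(1-\gamma_s\lambda),\qquad v_{ij}=\max_{i<s\le j}v(s),$$
with $v_{jj}=0$.

**Lemma 4.** *For $\lambda\in[0,1]$,*
$$|p_{ij}(\lambda)|\le C(1+\lambda R^{v_{ij}})\exp\big(-c\,[\lambda\Theta(j-i+1)]^{1/\sigma}\big).$$

*Proof.* If $\lambda\le R^{-K}$, all factors lie in $[0,1]$. Keeping only the multiples of $N$ gives
$$p_{ij}(\lambda)\le\exp\big(-\lambda R^K\lfloor(j-i)/N\rfloor\big)\le\exp\big(1-\lambda\Theta(j-i+1)\big),$$
which suffices.

Otherwise $R^{-l-1}<\lambda\le R^{-l}$ for some $0\le l<K$. Let $(i,j]$ contain $m$ multiples of $n^{l+1}$. We sort the factors by $v(s)$.

- **$v(s)<l$.** These factors lie in $[0,1]$.
- **$v(s)=l$.** These form $(m-1)_+$ complete Chebyshev cycles and at most two further groups of fewer than $n$ factors each. By (22), their product has modulus at most $CR^{-4m}$.
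- **$v(s)>l$.** Each of these $m$ factors has modulus at most $R^2R^{v(s)-l-1}$. If $m\ge1$, set aside one with the largest $v(s)$, and bound it by $C(1+\lambda R^{v_{ij}})$. For each $u\ge1$, at most $(m-1)/n^u$ of the others have $v(s)\ge l+1+u$. Their product therefore has modulus at most $R^{3(m-1)}$.

Altogether, $|p_{ij}|\le C(1+\lambda R^{v_{ij}})R^{-m}$. To finish, use $m\ge(j-i)\lambda^{1/\sigma}/n-1$ and $\Theta(x)\le x^\sigma$. ∎

### C.2 Proof of Theorem 2

Let $E_j$ be twice the mean loss after $j$ updates. Noise terms from different updates are orthogonal, and update $i$ uses at least $An^{\beta\omega(i)}$ samples. By (3),
$$E_j\le\sum_k\lambda_kc_k^2\,p_{0j}(\lambda_k)^2+\frac{\kappa_+}{A}\sum_{i=1}^j\frac{\gamma_i^2E_{i-1}}{n^{\beta\omega(i)}}\sum_k\lambda_k^2\,p_{ij}(\lambda_k)^2.$$
By (1), we have $\sum_{\lambda_k\le x}\lambda_k^2\le Cx^{\xi_U}$ and $\sum_{\lambda_k\le x}\lambda_kc_k^2\le Cx^\zeta$. Also $R^{v_{0j}}\le\Theta(j+1)$. Summing the bound of Lemma 4 over dyadic ranges of $\lambda$ gives
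$$E_j\le C_V\Theta(j+1)^{-\zeta}+\frac CA\sum_{i=1}^jU_{ji}E_{i-1},\tag{23}$$
where
$$U_{ji}=R^{2v(i)}n^{-\beta\omega(i)}\,\Theta(j-i+1)^{-\xi_U}\Big(1+\frac{R^{v_{ij}}}{\Theta(j-i+1)}\Big)^2.$$
Put $F_j=R^{2\omega(j)}\Theta(j+1)^{-\zeta}$. It suffices to prove
$$\sum_{i=1}^jU_{ji}F_{i-1}\le CF_j.\tag{24}$$
Indeed, for large $A$, induction in (23) then gives $E_j\le2C_VF_j$.

**Two facts about digits.** Subtracting 1 removes all trailing zeros and creates at most one new zero. Hence
$$v(i)+\omega(i-1)\le\omega(i)+1.\tag{25}$$

Given $i\le j$, let $l$ be the least nonnegative integer with $n^l>j-i$, capped at $K$. Then $\Theta(j-i+1)\ge cR^l$. Let $\omega_l(i)$ count the zeros among the last $l$ digits of $i$. We claim that
$$\omega(i)-\omega_l(i)+(v_{ij}-l)_+\le\omega(j)+1.\tag{26}$$
For $l=K$ the left side is zero. For $l<K$, the integers $\lfloor i/n^l\rfloor$ and $\lfloor j/n^l\rfloor$ differ by at most 1. If they are equal, then $i$ and $j$ have the same higher digits and $v_{ij}\le l$. If they differ, the only multiple of $n^l$ in $(i,j]$ is $n^l\lfloor j/n^l\rfloor$. In that case (26) follows from (25), applied to $\lfloor j/n^l\rfloor$ with depth $K-l$.

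Combining (25), (26) and $\omega(i)\ge\omega_l(i)$, we get
$$U_{ji}F_{i-1}\le CR^{2\omega(j)}\;n^{\psi\omega_l(i)}\,\Theta(i)^{-\zeta}\,\Theta(j-i+1)^{-\xi_U}.\tag{27}$$
For fixed $l$, summing digit by digit over any $n^l$ consecutive nonnegative integers gives
$$\sum_in^{\psi\omega_l(i)}\le(n^\psi+n-1)^l\le2^{-l}R^{l\xi_U}.\tag{28}$$

**Terms with $i>j/2$.** Here $\Theta(i)\asymp\Theta(j+1)$. By (27) and (28), the terms with $j-i<N$ and a given $l$ contribute at most $C2^{-l}F_j$. For $m\ge1$, those with $mN\le j-i<(m+1)N$ contribute at most $Cm^{-\xi_U}F_j$. Both series converge, since $\xi_U>1$.

**Terms with $i\le j/2$.** Here $\Theta(j-i+1)\asymp\Theta(j+1)$. For every integer $u\ge0$, inequality (28) gives
$$\sum_{i<n^u}n^{\psi\omega(i)}\le\Theta(n^u)^{\xi_U}.$$
For $u>K$ this follows by summing over $n^{u-K}$ periods and using $\xi_U>1$. Group the terms by $n^{u-1}\le i<n^u$. Since $\zeta<\xi_U$,
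$$\sum_{i=1}^jn^{\psi\omega(i)}\Theta(i)^{-\zeta}\le C\sum_{u\ge1:\ n^{u-1}\le j}\Theta(n^u)^{\xi_U-\zeta}\le C\,\Theta(j+1)^{\xi_U-\zeta}.$$
By (27), these terms also contribute at most $CF_j$. This proves (24). ∎

### C.3 Proof of Theorem 1, part 2

Fix a small $\varepsilon>0$ and put $\tau'=\min(\tau,T^{1-\varepsilon})$. Take $n\ge2^{2/\varepsilon}$ large enough for Theorem 2. Choose the largest $K$ such that
$$N^\beta\le\tau'|B|,\qquad N\le T^{1-\varepsilon}.$$
Each update lasts at most $A\tau+1$ iterations and ends with $D=0$, so (5) holds. The number of iterations in $N$ consecutive updates is at most
$$N+\frac{A(n^\beta+n)^K}{|B|}\le C2^K(N+\tau')\le CT^{\varepsilon/2}(N+\tau')=o(T).$$
We can therefore perform $j=mN-1$ updates within $T$ iterations, for some integer
$$m\ge cT^{1-\varepsilon/2}/(N+\tau').$$
Set all coefficients to zero in the remaining iterations. Since $\omega(j)=0$, Theorem 2 gives
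$$L_T\le C(mN^\sigma)^{-\zeta}\le C\Big(T^{1-\varepsilon/2}\min\{N^{\sigma-1},\,N^\sigma/\tau\}\Big)^{-\zeta}.$$
Let $\sigma\to2$, $\beta\to2/\nu$ and $\varepsilon\to0$. The limiting value of $\log N/\log T$ tends to $s=\min\{\nu(\bar b+\bar\delta)/2,\,1\}$. Since $\bar\delta\le1$, we have $\min\{s,\,2s-\bar\delta\}=\bar\alpha_*$, which gives the claimed rate.

It remains to check stability. Condition (S1) is immediate, and (S3) follows from Theorem 2. For (S2), split any interval of iterations into complete updates, at most two partial updates and a final idle stretch. The complete updates are controlled by Lemma 4. Each of the other parts has polynomially bounded norm. ∎

## D Proof of Proposition 1

For a stationary algorithm with $\mathbf a=0$, the weights depend only on the lag: $h_{ts}=h_{t-s}$. The function $f(x)=\sum_{t\ge1}h_tx^t$ is holomorphic in the unit disc. The determinant formula for a rank-one perturbation gives
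$$\det(I-xS_\lambda)=\det(I-xS_0)\,\big(1+\lambda f(x)\big).$$
Strict stability for all $\lambda\in(0,1]$ implies that $1+f$ omits $(-\infty,0]$. Hence $\sqrt{1+f}$ has positive real part and equals 1 at the origin. By Carathéodory's lemma, the Taylor coefficients of such a function have modulus at most 2. Squaring gives $|h_t|\le4t$.

By (8), $|h_t-h_{t_0}|\le1$ for $t_0\le t\le T$, where $t_0=\lceil C\tau\log T\rceil$. Therefore $|h_t|\le C\tau\log T$ for all $t\le T$.

For $\lambda\le c/(T\tau\log T)$, the absolute row sums of $\lambda h$ are then at most $1/3$. The Neumann series gives $(G(\lambda)\mathbf 1)_T\ge1/2$. The claim follows from (1) and (21). ∎
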